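# The Exact Error of Compressed Gather-Scatter AllReduce: Many Workers, Gaussian Noise, One Bit or More

Claude

*Autonomous unpublished manuscript*

## Abstract

APMSqueeze and 1-bit Adam compress twice, at the workers and again after averaging, and carry both errors into the next step. Their guarantees depend on the size of this carried error, which is assumed rather than derived. We determine how small any code can make it. Consider $n$ workers with i.i.d. Gaussian gradient noise, and one gather and one common broadcast per step, at $R_1\ge1$ and $R_2\ge1$ bits per coordinate. In every dimension, every such protocol has long-run normalized squared error at least
$$\frac1{4^{R_1}-1}+\frac1{4^{R_2}-1}-O(n^{-1/16}).$$
Double-pass error compensation with an ideal compressor attains the sum of the two fractions, with a rate overhead that vanishes as the dimension grows. In the same regime, this sum is the optimal second-order term in the Bayes risk of distributed Gaussian mean estimation. The main tool is a central limit theorem for subgaussian vectors whose Wasserstein error per coordinate does not depend on the dimension.

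## 1 Introduction

When a model is trained on hundreds of devices, averaging the gradients can take longer than computing them. APMSqueeze (Tang et al., 2020), later developed into 1-bit Adam (Tang et al., 2021), addresses this with a compressed Gather-Scatter AllReduce. Workers compress their vectors, the results are averaged, and the average is compressed again. Adam's preconditioner is frozen so that both errors can be repaid in later steps.

The effect of compression then enters the analysis through one number, the size $\epsilon$ of the error not yet repaid. Tang et al. assume a bound on it. This leaves open how much accuracy a given bandwidth can buy, and whether their design wastes any. The second compression looks especially suspicious. With one worker it is unnecessary, since the message can be forwarded. With many workers, one might choose codewords whose sum is cheap to describe, or use earlier broadcasts to coordinate the encoders. So we ask: *what is the smallest error that any compressed Gather-Scatter AllReduce can carry, and does compressing twice achieve it?*

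We answer this for many workers, Gaussian noise and at least one bit per coordinate in each direction. Write
$$\chi(R)=\frac1{4^R-1}.$$
Arguments about a single link give the lower bound $\max\{\chi(R_1),\chi(R_2)\}$. We show that the answer is the sum.

**(Contributions)**

- Under Assumption 1, we prove the lower bound $\chi(R_1)+\chi(R_2)$, up to a term that vanishes with the number of workers and the horizon, uniformly in the dimension. The encoders may be nonlinear, biased and randomized, with unlimited memory and full use of earlier broadcasts. Double-pass error compensation matches the bound in high dimension.
- In the same model, we bound the constant $\epsilon$ of APMSqueeze from below for every objective and compressor. For Gaussian mean estimation, we show that error-compensated SGD is asymptotically optimal among all algorithms, including the constant of the second-order term.
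- We prove that a normalized sum of $n$ independent 1-subgaussian vectors in $\mathbb R^d$ is within squared Wasserstein distance $60\,d\,n^{-1/4}$ of a Gaussian. This lets us treat $d\gg n$, the situation in training.

**Problem Setting.** At step $t\le T$, worker $i\le n$ receives a noise vector $\xi_t^{(i)}\in\mathbb R^d$. Put
$$S_t^{(i)}=\sum_{s\le t}\xi_s^{(i)},\qquad S_t=\frac1{\sqrt n}\sum_{i}S_t^{(i)}.$$
After step $t$ the workers share an estimate $\hat S_t$ of $S_t$. The *error* of a protocol is
$$D=\frac1{Td}\sum_{t=1}^T\mathbb E\|S_t-\hat S_t\|^2 .$$
As in the analysis of Tang et al. (2020), the owners of the $n$ chunks are treated as one server, separate from the workers.

**Notations and definitions**

- $\|\cdot\|$ is the Euclidean or spectral norm. The trace and Frobenius norms are $\|\cdot\|_1$ and $\|\cdot\|_F$.
- Scalar functions, such as $x\wedge c=\min(x,c)$ and $x_+=\max(x,0)$, act on symmetric matrices through their eigenvalues.
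- $h$ is differential entropy and $I(\cdot\,;\cdot)$ is mutual information. Logarithms are natural unless marked.
- $W_2$ is the quadratic Wasserstein distance.
- $Y$ is *$L$-subgaussian* if $\mathbb Ee^{\langle\theta,Y\rangle}\le e^{L\|\theta\|^2/2}$ for all $\theta$. This implies $\mathbb EY=0$ and $\operatorname{Cov}Y\preceq LI$.
- $G$ denotes a fresh standard Gaussian vector, and $C$ an absolute constant that may change between lines.

## 2 Related Work

**Error-Compensated Compression:** Error compensation goes back to Seide et al. (2014), and its double-pass form to Tang et al. (2019). Upper bounds confine the effect of compression to higher-order terms (Stich and Karimireddy, 2020). Other work skips communication steps (Lu et al., 2023), sums compressed values directly (Li et al., 2024), or controls repeated quantization inside AllReduce (Han et al., 2026; Xie et al., 2026). Optimization lower bounds such as those of Huang et al. (2022) and Kim (2026) concern orders of convergence.

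**Limits of AllReduce:** Patarasuk and Yuan (2009), Zhou and Sun (2026) and Sun (2026) study exact sums. For a single link, $\chi(R)$ is the sequential distortion-rate function of a Gaussian random walk (Tatikonda et al., 2004). The Gaussian CEO problem (Oohama, 1998) and its causal version (Kostina and Hassibi, 2021) have many encoders but no second link.

The closest works are Cuff et al. (2009), who compare forwarding with recompression in a cascade, and Yang et al. (2017), who study how distortion accumulates in trees. We use the orthogonal decomposition of the error that underlies the latter. Neither work treats causal tracking with feedback.

**High-Dimensional Central Limit Theorems:** For vectors of norm $O(\sqrt d)$, the bounds of Zhai (2018) and Eldan et al. (2020) on $W_2^2/d$ are of order $d/n$, up to logarithms. Courtade et al. (2019) remove the dimension under a Poincaré inequality, which discrete quantizer outputs do not satisfy. Our proof combines Gaussian interpolation with the idea of conditioning on a little information to remove fluctuations (Raghavendra and Tan, 2012; Eldan, 2020).

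## 3 The Algorithm

The optimal scheme is built from known parts. What is new is the proof that nothing in the model does better.

### 3.1 The Gaussian Compressor

For an input $z\sim N(0,wI)$ and $q=4^{-R}$, define
$$C_R[z]=(1-q)z+\sqrt{q(1-q)w}\;G .$$
The remainder $z-C_R[z]$ has covariance $qwI$, and the mutual information between input and output is $dR$ bits.

By Li and El Gamal (2018), a channel with mutual information $b$ bits can be simulated exactly using shared randomness and a prefix-free message of expected length at most $b+\log_2(b+1)+5$. We implement $C_R$ in this way, with fresh randomness at every use.

### 3.2 Double-Pass Error Compensation

**Algorithm 1** (Tang et al., 2019, with the compressor above). All remainders start at zero. At step $t$, worker $i$ holds an input $g_t^{(i)}$.

1. **Local Compression:** Worker $i$ sends $\hat g_t^{(i)}=C_{R_1}[g_t^{(i)}+\delta_{t-1}^{(i)}]$ and keeps the remainder as $\delta_t^{(i)}$.
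2. **Average:** The server broadcasts $\hat g_t=C_{R_2}[\frac1n\sum_i\hat g_t^{(i)}+\delta_{t-1}]$ and keeps the remainder as $\delta_t$.
3. **Update:** For tracking, $g_t^{(i)}=\xi_t^{(i)}$ and $\hat S_t=\sqrt n\sum_{s\le t}\hat g_s$. For training, the inputs are stochastic gradients at $x_{t-1}$ and $x_t=x_{t-1}-\gamma_t\hat g_t$.

## 4 Theoretical Analysis

**Assumption 1.**

1. **Gaussian noise:** The $\xi_t^{(i)}$ are i.i.d. $N(0,I_d)$, independent of a shared random seed $\omega$.
2. **One gather and one broadcast per step:** Worker $i$ sends a bit string $U_t^{(i)}$, any function of $(\xi_{\le t}^{(i)},K_{<t},\omega)$. The server then sends every worker the same string $K_t$, any function of $(U_{\le t},\omega)$. The estimate $\hat S_t$ is a function of $(K_{\le t},\omega)$.
3. **Average rates:** The code for $U_t^{(i)}$ is prefix-free given $(U_{<t},\omega)$, and the code for $K_t$ is prefix-free given $(K_{<t},\omega)$. The lengths satisfy
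$$\sum_{t,i}\mathbb E|U_t^{(i)}|\le nTdR_1,\qquad \sum_t\mathbb E|K_t|\le TdR_2 .$$

Private randomness is a special case of $\omega$. Bits may be spread unevenly over workers, coordinates and steps.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for all $n,d,T$.*

*(i) Under Assumption 1 with $R_1,R_2\ge1$, every protocol has*
$$D\ \ge\ \chi(R_1)+\chi(R_2)-\varepsilon_{n,T},\qquad \varepsilon_{n,T}=C\Big(n^{-1/16}+\frac{\log(2nT)}T\Big).$$

*(ii) For the same noise and any $R_1,R_2>0$, Algorithm 1 has $\mathbb E\|S_t-\hat S_t\|^2\le d\,(\chi(R_1)+\chi(R_2))$ at every step. Its rates are at most $R_k+(\log_2(dR_k+1)+5)/d$ for $k=1,2$.*

Three remarks explain the statement.

- **(Optimality)** For $R_1,R_2\ge1$, the least error tends to $\chi(R_1)+\chi(R_2)$ when $n$, $d$ and $T/\log n$ tend to infinity, at any relative speeds. At one bit in each direction the limit is $2/3$.
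- **(The Second Error Is Unavoidable)** At equal rates, one worker reaches $\chi(R)$ in high dimension by forwarding. Many workers must carry twice that, whatever algebraic structure their code has.
- **(A Rate Condition Is Needed)** At $R_1=R_2=1/2$ the formula gives $2$. Running Algorithm 1 every second step at one bit gives errors of at most $4/3$ and $7/3$ alternately, with mean $11/6$.

We now apply the theorem to APMSqueeze. After warm-up, its momentum obeys
$$m_t=\beta m_{t-1}+(1-\beta)\bar g_t+\bar\delta_{t-1}-\bar\delta_t,\qquad\bar\delta_0=0, \tag{1}$$
where $\bar g_t$ is the average stochastic gradient. Its convergence proof uses a bound $\mathbb E\|\bar\delta_t\|^2\le\epsilon^2$.

**Corollary 1.** *Take any differentiable objectives whose stochastic gradients have i.i.d. additive $N(0,\sigma^2I)$ noise. Run APMSqueeze for $T$ steps after warm-up, with any compressors obeying Assumption 1(3) at rates $R_1,R_2\ge1$. Then*
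$$\epsilon^2\ \ge\ \frac{(1-\beta)^2\sigma^2d}{n}\big(\chi(R_1)+\chi(R_2)-\varepsilon_{n,T}\big).$$

A learning algorithm need not try to track a running sum. The next result shows that it cannot escape the bound in that way.

**Corollary 2.** *Let $\theta\sim N(0,\sigma^2I/n)$. Given $\theta$, each worker draws an independent sample $\zeta\sim N(\theta,\sigma^2I)$ per step, with loss $\frac12\|x-\zeta\|^2$. Consider any algorithm obeying Assumption 1(2)–(3) with $R_1,R_2\ge1$, with the samples in place of $\xi$ and the iterate $x_t$ in place of $\hat S_t$. Define $D_t$ by*
$$\mathbb E\|x_t-\theta\|^2=\frac{\sigma^2d}{n}\Big(\frac1{t+1}+\frac{D_t}{(t+1)^2}\Big).$$
*Then $\frac1T\sum_{t\le T}D_t\ge\chi(R_1)+\chi(R_2)-\varepsilon_{n,T}$. Algorithm 1 with $x_0=0$ and $\gamma_t=1/(t+1)$ has $D_t\to\chi(R_1)+\chi(R_2)$, at the rates in Theorem 1(ii).*

The lower bound rests on the following theorem.

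**Theorem 2.** *Let $Y_1,\dots,Y_n$ be independent 1-subgaussian vectors in $\mathbb R^d$, and let $W=n^{-1/2}\sum_iY_i$. Then*
$$W_2^2\big(W,\ N(0,\operatorname{Cov}W)\big)\le60\,d\,n^{-1/4}.$$

The proof of Theorem 1(i) first gives the server a cheap hint that makes its posteriors subgaussian. By Theorem 2, its estimate then moves by nearly Gaussian increments. The encoders can influence the covariances of these increments, but a small public sample of workers makes the covariances predictable. A deterministic matrix inequality shows that, from one bit upward, varying them does not help.

**Conclusions.** With Gaussian noise, many workers, high dimension and at least one bit each way, double-pass error compensation is optimal among protocols with one gather and one common broadcast per step.

The lower bound is asymptotic in $n$, and its error term is too large to give numerical guarantees for present clusters. The matching compressor is not computationally efficient. We do not settle rates below one bit, several rounds within a step, or different messages to different workers.

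## 5 Broader Impact

The formula gives designers of compressed collectives an asymptotic benchmark. Within the model, it shows that better compressors suffice to reach the optimum, with no change to the double-pass structure.

# Supplementary

We use four standard facts.

- **(F1)** (Diggavi and Cover, 2001.) If $X$ has finite entropy and covariance $\Sigma$, and $B\succeq0$, then $h(X+B^{1/2}G)-h(X)\ge\frac12\log\det(I+\Sigma^{-1}B)$.
- **(F2)** (Ky Fan.) For symmetric $X,X'$ and convex $\psi$, we have $\operatorname{tr}\psi(X+X')\le\sum_j\psi(\lambda_j(X)+\lambda_j(X'))$, with both spectra in decreasing order.
- **(F3)** (Klein.) If $\sum_ka_k(x)b_k(y)\ge0$ for all $x,y$, then $\sum_k\operatorname{tr}a_k(X)b_k(X')\ge0$ for symmetric $X,X'$.
- **(F4)** (Powers–Størmer.) $W_2^2(N(0,A),N(0,B))\le\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_1$.

## A Proof to the Updating Form and Theorem 1(ii)

In Algorithm 1, put $\bar g_t=\frac1n\sum_ig_t^{(i)}$ and $\bar\delta_t=\frac1n\sum_i\delta_t^{(i)}+\delta_t$. The definition of the remainders gives
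$$\hat g_t=\bar g_t+\bar\delta_{t-1}-\bar\delta_t. \tag{2}$$
Let $p_t=n^{-1/2}\sum_i\delta_t^{(i)}$ and $r_t=\sqrt n\,\delta_t$. For tracking, (2) gives $S_t-\hat S_t=p_t+r_t$.

All variables are centered and jointly Gaussian, with i.i.d. coordinates. Let $v_t,w_t,s_t$ be the coordinate variances of $\delta_t^{(i)},p_t,r_t$, and let $\kappa_t$ be the coordinate covariance of $p_t$ and $r_t$. With $q_k=4^{-R_k}$, the definition of $C_R$ gives
$$\begin{aligned}
v_t&=q_1(v_{t-1}+1),\\
w_t&=q_1^2(w_{t-1}+1)+q_1(1-q_1)(v_{t-1}+1),\\
\kappa_t&=q_1q_2\big[\kappa_{t-1}+(1-q_1)(w_{t-1}-v_{t-1})\big],\\
s_t&=q_2\big[s_{t-1}+2(1-q_1)\kappa_{t-1}+(1-q_1)^2(w_{t-1}+1)+q_1(1-q_1)(v_{t-1}+1)\big].
\end{aligned}\tag{3}$$
By induction, $w_t=v_t\le\chi(R_1)$ and $\kappa_t=0$. Since $(1-q_1)(1+\chi(R_1))=1$, we get $s_t\le q_2(s_{t-1}+1)$, and hence $s_t\le\chi(R_2)$. The error at step $t$ is $d(w_t+s_t)$. The rates follow from Section 3.1. ∎

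## B Proof to Theorem 2

**Lemma 1.** *Let $Y$ be 1-subgaussian and $0<r\le1$. There is a random matrix $0\preceq P\preceq3I$, a function of $Y$ and independent noise, with the following property. Let $G$ be independent of $(Y,P)$ and let $c^2\le r$. Let $H$ be a symmetric matrix with $\|H\|\le1$, determined by $cY+G$ and by variables independent of $(Y,P,G)$. Then*
$$|\mathbb E\langle Y,HY\rangle-\mathbb E\operatorname{tr}PH|\le11\,d\,r^{1/3}.$$
*In particular, $\|\mathbb EP-\operatorname{Cov}Y\|_1\le11\,d\,r^{1/3}$.*

*Proof.* Observe the process $O_\tau=\tau Y+\mathcal B_\tau$, where $\mathcal B$ is an independent Brownian motion. Then $Q_\tau=\mathbb E[YY^\top\mid O_{\le\tau}]$ is a martingale, and $I(Y;O_{\le\tau})\le\tau d/2$.

We first bound the large eigenvalues of $Q_\tau$. A fixed orthogonal projection $\Pi$ satisfies
$$\mathbb Ee^{\|\Pi Y\|^2/4}=\mathbb Ee^{\langle\Pi Y,G\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi G\|^2/4}=2^{\operatorname{rank}\Pi/2}.$$
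Now let $\Pi$ project onto the eigenspaces of $Q_\tau$ with eigenvalues above $3$. The Donsker–Varadhan inequality gives
$$\tfrac14\mathbb E\operatorname{tr}\Pi Q_\tau-\tfrac{\log2}2\,\mathbb E\operatorname{rank}\Pi\le\tau d/2 .$$
Since $\operatorname{rank}\Pi\le\frac13\operatorname{tr}\Pi Q_\tau$, it follows that
$$\mathbb E\operatorname{tr}(Q_\tau-3)_+\le\mathbb E\operatorname{tr}\Pi Q_\tau\le4\tau d. \tag{4}$$

Let $\psi(x)=x^2$ for $x\le3$ and $\psi(x)=6x-9$ otherwise. Then
$$\psi(y)-\psi(x)-\psi'(x)(y-x)\ge(y\wedge3-x\wedge3)^2 .$$
By (F3) and the martingale property,
$$\mathbb E\|Q_{\tau+r}\wedge3-Q_\tau\wedge3\|_F^2\le\mathbb E\operatorname{tr}\psi(Q_{\tau+r})-\mathbb E\operatorname{tr}\psi(Q_\tau).$$
Also $0\le\mathbb E\operatorname{tr}\psi(Q_\tau)\le6d$. With $m=\lceil r^{-2/3}\rceil$, the left side is therefore at most $6d/m$ for some $\tau\in\{0,r,\dots,(m-1)r\}$.

Set $P=Q_\tau\wedge3$ for this $\tau$. As $\tau+r\le2r^{1/3}$, (4) gives
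$$\mathbb E\|Q_{\tau+r}-P\|_1\le(\sqrt6+8)\,d\,r^{1/3}.$$
Finally, we can generate $cY+G$, with the correct joint law, by scaling $O_{\tau+r}-O_\tau$ and adding fresh noise. Then $\mathbb E\langle Y,HY\rangle=\mathbb E\operatorname{tr}Q_{\tau+r}H$, which proves the first claim. Deterministic $H$ gives the second. ∎

**Proof to Theorem 2.** Let $A=\operatorname{Cov}W$, $\eta=n^{-1/4}$ and $r=1/(n\eta)$, so that $r^{1/3}=\eta$. Take independent pairs $(Y_i,P_i)$ from Lemma 1, and an independent $W'\sim N(0,A)$.

Let $\phi$ be smooth with $\|\nabla^2\phi\|\le1$, and put
$$\Omega=\sqrt\lambda\,W+\sqrt{1-\lambda}\,W'+\sqrt\eta\,G,\qquad\Omega_{i,\vartheta}=\Omega-\vartheta\sqrt{\lambda/n}\;Y_i .$$
The vector $Y_i$ is centered and independent of $\Omega_{i,1}$. Taylor's formula and Gaussian integration by parts thus give
$$2\frac{d}{d\lambda}\mathbb E\phi(\Omega)=\frac1n\sum_i\int_0^1\mathbb E\langle Y_i,\nabla^2\phi(\Omega_{i,\vartheta})Y_i\rangle\,d\vartheta-\mathbb E\operatorname{tr}A\nabla^2\phi(\Omega).$$
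We turn the first term into the second by three replacements.

1. By Lemma 1, replacing the integrand by $\mathbb E\operatorname{tr}P_i\nabla^2\phi(\Omega_{i,\vartheta})$ costs at most $11d\eta$.
2. The new integrand equals $\eta^{-1/2}\mathbb E\langle P_iG,\nabla\phi(\Omega_{i,\vartheta})\rangle$. Since $\nabla\phi$ is 1-Lipschitz, replacing $\Omega_{i,\vartheta}$ by $\Omega$ costs at most $3d\sqrt r\le3d\eta$.
3. By independence and Lemma 1, replacing $\frac1n\sum_iP_i$ by $A$ costs at most $3d/\sqrt n+11d\eta\le14d\eta$.

So the derivative is at most $14d\eta$ in absolute value. Removing $\sqrt\eta\,G$ costs at most $d\eta/2$ at each endpoint. Hence
$$|\mathbb E\phi(W)-\mathbb E\phi(W')|\le15\,d\,\eta. \tag{5}$$
By mollification, (5) holds whenever $\nabla\phi$ is 1-Lipschitz.

Passing from such test functions to $W_2$ is classical (Belili and Heinich, 2000). We give a short argument using the regularization of Lasry and Lions (1986). By Kantorovich duality, $\frac12W_2^2$ is the supremum of $\mathbb Ea(W)-\mathbb Eb(W')$ over bounded continuous $a,b$ with $a(x)-b(y)\le\frac12\|x-y\|^2$. For such a pair define
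$$\bar a(y)=\sup_x\{a(x)-\tfrac12\|x-y\|^2\},\qquad\phi(z)=\inf_y\{\bar a(y)+\|y-z\|^2\}.$$
Then $a\le\phi\le b$, and $\phi-\|\cdot\|^2$ is concave. Moreover,
$$\phi(z)+\|z\|^2=\inf_y\{\bar a(y)+\tfrac12\|y\|^2+\tfrac12\|y-2z\|^2\}$$
is convex, because $\bar a+\frac12\|\cdot\|^2$ is convex. Thus $\nabla\phi$ is 2-Lipschitz, and (5) gives $\frac12W_2^2\le30d\eta$. ∎

## C Proof to Theorem 1(i)

We need two probabilistic lemmas and two deterministic ones. The first is a reading of the optimality conditions of rate-distortion theory (Csiszár, 1974).

**Lemma 2.** *Let $X$ have a finite second moment and let $L>0$. There is a random vector $Y$ such that $I(X;Y)\le\operatorname{tr}\operatorname{Cov}(X)/(2L)$ and, conditionally on $Y$, the vector $X-Y$ is almost surely $L$-subgaussian.*

*Proof.* Put $k(x,y)=e^{-\|x-y\|^2/(2L)}$ and $Z_\nu(x)=\int k(x,y)\,\nu(dy)$. Maximize $\mathbb E\log Z_\nu(X)$ over sub-probability measures $\nu$. This set is vaguely compact, and the objective is upper semicontinuous by Fatou's lemma, so a maximizer exists. It has mass one. Comparison with the point mass at $\mathbb EX$ shows that the maximum is at least $-\operatorname{tr}\operatorname{Cov}(X)/(2L)$.

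Perturbing $\nu$ towards a point mass gives
$$\mathbb E\,[k(X,y)/Z_\nu(X)]\le1\quad\text{for every }y. \tag{6}$$
The left side integrates to one against $\nu$, so equality holds $\nu$-almost everywhere.

Draw $Y$ from $k(X,y)\nu(dy)/Z_\nu(X)$. Its marginal is then $\nu$, and
$$I(X;Y)=\mathbb E\log\frac{k(X,Y)}{Z_\nu(X)}\le-\mathbb E\log Z_\nu(X).$$
Applying (6) at $y+L\theta$ gives $\mathbb E[e^{\langle\theta,X-y\rangle}\mid Y=y]\le e^{L\|\theta\|^2/2}$. ∎

The next lemma is a form of the entropy continuity of Polyanskiy and Wu (2016).

**Lemma 3.** *Let $X,X'$ have finite second moments, and let $\mathbb E\|X-X'\|^2\le\iota d$. Then, for $\eta>0$,*
$$h(X'+\sqrt\eta G)\le h(X+\sqrt\eta G)+d\big(\sqrt{\iota/\eta}+\iota/(2\eta)\big).$$

*Proof.* Let $e^{-\phi}$ be the density of $X+\sqrt\eta G$. Then $\nabla^2\phi\preceq I/\eta$ and $\mathbb E\|\nabla\phi(X+\sqrt\eta G)\|^2\le d/\eta$. The left side is at most $\mathbb E\phi(X'+\sqrt\eta G)$. Expand around $X+\sqrt\eta G$ and apply Cauchy–Schwarz. ∎

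For $k=1,2$, write
$$\chi_k=\chi(R_k)\le\tfrac13,\qquad\alpha_k=\chi_k(1+\chi_k)\le\tfrac49,\qquad\rho_k=2R_k\log2=\log(1+1/\chi_k).$$
Define
$$c_\alpha(b)=\inf_{s>0}\{s+\alpha\log(1+b/s)\}.$$
We have $c_\alpha(0)=0$. For $b>0$ the minimizer solves $s(s+b)=\alpha b$, and
$$c_\alpha'(b)=\tfrac12\big(\sqrt{1+4\alpha/b}-1\big),\qquad-c_\alpha''(b)=\frac{\alpha}{\sqrt{b^3(b+4\alpha)}}.$$
In particular, $c_{\alpha_k}(1)=\chi_k+\alpha_k\rho_k$ and $c_{\alpha_k}'(1)=\chi_k$.

Let $\ell(y)=\log(1+1/y)$ for $0<y<1$, and let $\ell(1)=\log(5/3)$. Put
$$u(y)=y+\alpha_1\ell(y)-c_{\alpha_1}(1),\qquad\Lambda_\alpha(z)=2c_\alpha(1)-c_\alpha(1-z)-c_\alpha(1+z).$$
Informally, $u$ is what the gather loses when its accuracy fluctuates, and $\Lambda$ is what the broadcast gains.

**Lemma 4.** *For $0<y'\le y\le1$, we have $u(y)+u(y')\ge\Lambda_{\alpha_2}(y-y')$.*

*Proof.* Since $-c_\alpha''$ increases with $\alpha$, it suffices to treat $\alpha_2=4/9$. Write $c,\Lambda$ for this case, and let $z=y-y'$. Direct evaluation gives
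$$2c(1)\le1.899,\qquad c(0.1)\ge0.3755,\qquad c(1.9)\ge1.176 .$$
The function $-c''$ is log-convex, hence convex. So $\Lambda''$ is nondecreasing on $[0,1)$, and so is $\Lambda(z)/z^2$. Therefore
$$\Lambda(z)\le0.43\,z^2\qquad(z\le0.9).$$

*Case 1: $z\le0.9$ and $y<1$.* On $(0,1)$ we have $u'(x)=1-\chi_1(1+\chi_1)/(x(1+x))$ and $u(\chi_1)=0$. Comparing derivatives gives
$$u(x)\ge x-\chi_1-\chi_1\log(x/\chi_1)\ge px+\chi_1\log(1-p)\qquad(|p|<1).$$
Use $p=0.7z$ at $y$ and $p=-0.7z$ at $y'$. Then
$$u(y)+u(y')\ge0.7z^2+\tfrac13\log(1-0.49z^2)\ge(0.7+\tfrac13\log0.51)z^2\ge0.47z^2 .$$

*Case 2: $z\le0.9$ and $y=1$.* We use $c_{\alpha_1}(1)\le\frac13+\alpha_1\log4$. It gives $u(1)\ge\frac23-\frac49\log\frac{12}5>0.277$. Since $u\ge0$ and $0.43\cdot0.8^2<0.277$, this settles $y'\ge0.2$.

Otherwise $y'=0.2-\tau$ with $0\le\tau\le0.1$, and $0.43z^2\le0.28+0.74\tau$. We have
$$u(1)+u(y')\ge\tfrac13+y'+\alpha_1\log\big(\tfrac5{48}(1+1/y')\big).$$
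The right side is affine in $\alpha_1$. At $\alpha_1=0$ it exceeds $0.43$. By convexity the logarithm is at least $\log\frac58+\tau/0.24$, so at $\alpha_1=4/9$ the right side is at least $0.32+0.85\tau$. Both values suffice.

*Case 3: $z>0.9$.* Put $w=\sqrt{1-z}$, so that $y'\le w^2<0.1$. Let
$$s=\frac{\sqrt{y'}}{\sqrt{5/3}-\sqrt{y'}}\le1.03\sqrt{y'} .$$
Then $2\log(1+1/s)=\log(5/(3y'))\le\ell(y)+\ell(y')$. Using this $s$ in the definition of $c_{\alpha_1}(1)$ gives
$$u(y)+u(y')\ge z+2y'-2.06\sqrt{y'}\ge1+w^2-2.06w .$$
The function $w\mapsto c(w^2)$ is concave and vanishes at zero, so $c(w^2)\ge w\,c(0.1)/\sqrt{0.1}\ge1.18w$. Hence $\Lambda(z)\le0.723-1.18w$. The difference is at least $0.277-0.88w+w^2>0$. ∎

**Lemma 5.** *Let $V_0=0$ and $V_1,\dots,V_T\succ0$ be $d\times d$ matrices. Put*
$$M_t=V_t\wedge1,\qquad N_t=V_t-M_t,\qquad B_t=I+M_{t-1}-M_t .$$
*Let $\Sigma_t\succ0$ satisfy $\Sigma_t\succeq N_t$ for $0\le t\le T$. Then*
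$$\sum_{t=0}^T\operatorname{tr}(M_t+\Sigma_t)+\sum_{t=1}^T\big[\alpha_1\log\det(I+V_t^{-1})+\alpha_2\log\det(I+\Sigma_{t-1}^{-1}B_t)\big]\ge Td\,\big(c_{\alpha_1}(1)+c_{\alpha_2}(1)\big)-2d .$$

*Proof.* For $0\le b\le2$ and $s\ge\frac12$, the $s$-derivative of $s+\alpha_2\log(1+b/s)$ exceeds $\frac14$. So for all $s>0$,
$$s+\alpha_2\log(1+b/s)\ge c_{\alpha_2}(b)+\tfrac14(s-\tfrac12)_+ .$$
We have $0\preceq B_t\preceq2I$. Apply (F2) to $-\log$, and use $\Sigma_{t-1}\succeq N_{t-1}$, to obtain
$$\operatorname{tr}\Sigma_{t-1}+\alpha_2\log\det(I+\Sigma_{t-1}^{-1}B_t)\ge\operatorname{tr}c_{\alpha_2}(B_t)+\tfrac14\operatorname{tr}(V_{t-1}-\tfrac32)_+ .$$
Also $\operatorname{tr}\Sigma_T\ge\frac14\operatorname{tr}(V_T-\frac32)_+$.

For $v\ge1$, the function $\alpha_1\log(1+1/v)+\frac14(v-\frac32)_+$ is smallest at $v=\frac32$, where it equals $\alpha_1\ell(1)$. The left side of the lemma is therefore at least
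$$Td\,c_{\alpha_1}(1)+\sum_{t=1}^T\big[\operatorname{tr}u(M_t)+\operatorname{tr}c_{\alpha_2}(B_t)\big]. \tag{7}$$

Write $c_{\alpha_2}(1-z)=c_{\alpha_2}(1)-\chi_2z-\psi(z)$. On $[-1,1]$ the function $\psi$ is convex, takes values in $[0,1]$, and satisfies $\psi(z)+\psi(-z)=\Lambda_{\alpha_2}(|z|)$. The linear terms telescope to $\chi_2\operatorname{tr}M_T\le d$.

To bound the $\psi$ terms, form
$$X=M_1\oplus\dots\oplus M_T,\qquad X'=M_T\oplus M_1\oplus\dots\oplus M_{T-1}.$$
These have the same eigenvalues $y_1\ge\dots\ge y_m$, where $m=Td$. By (F2) and Lemma 4,
$$\sum_{t=1}^T\operatorname{tr}\psi(M_t-M_{t-1})\le d+\operatorname{tr}\psi(X-X')\le d+\sum_{j}\psi(y_j-y_{m+1-j})\le d+\sum_ju(y_j).$$
Substituting in (7) proves the lemma. ∎

**Proof to Theorem 1(i).** We may assume $D\le1$. Set $L=n^{1/16}$ and $\eta=1/L$.

*Step 1: hints for the server.* Let $\mathcal F_0=\sigma(\omega)$ and $Y_0^{(i)}=0$. After the messages $U_t$ arrive, apply Lemma 2 to the law of $S_t^{(i)}$ given $(\mathcal F_{t-1},U_t)$, using a measurable selection of the maximizer. This produces a hint $Y_t^{(i)}$, drawn with independent randomness for each $i$. Let $\mathcal F_t$ be generated by $\mathcal F_{t-1}$, $U_t$ and these hints. The protocol itself does not use them.

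Given $\mathcal F_t$, the noise histories of the workers are independent. The conditional law of worker $i$'s history depends only on $\omega$, $K_{<t}$ and its own messages and hints. This follows by induction: fresh noise is independent, each message or hint reweights only its own worker's factor, and $K_t$ is determined by what is already known. The same factorization holds given $(\mathcal F_{t-1},U_t)$.

By Lemma 2, $Y_t^{(i)}=\mathbb E[S_t^{(i)}\mid\mathcal F_t]$ and
$$V_t^{(i)}:=\operatorname{Cov}(S_t^{(i)}\mid\mathcal F_t)\preceq LI .$$
Given $\mathcal F_{t-1}$, the increments $\Delta_t^{(i)}=Y_t^{(i)}-Y_{t-1}^{(i)}$ are independent. Each is a conditional expectation of $S_{t-1}^{(i)}-Y_{t-1}^{(i)}+\xi_t^{(i)}$, so it is $(L+1)$-subgaussian. The law of total covariance gives
$$\operatorname{Cov}(\Delta_t^{(i)}\mid\mathcal F_{t-1})=V_{t-1}^{(i)}+I-\mathbb E[V_t^{(i)}\mid\mathcal F_{t-1}]. \tag{8}$$

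*Step 2: a public sample.* Independently of everything, choose a uniform set $J$ of $\lceil\sqrt n\rceil$ workers. Let $\mathcal G_t$ be generated by $\omega$, $J$, $K_{\le t}$, and the messages and hints of these workers up to step $t$. Let $\mathcal G_t^-$ be the same without $K_t$. Define $V_0=0$ and
$$V_t=\frac1{|J|}\sum_{j\in J}\mathbb E[V_t^{(j)}\mid\mathcal F_{t-1}].$$
By Step 1, $V_t$ is $\mathcal G_{t-1}$-measurable. So are the matrices $M_t,N_t,B_t$ defined as in Lemma 5.

Let $\bar V_t=\frac1n\sum_iV_t^{(i)}$. Random sampling and conditional independence give, respectively,
$$\mathbb E\|V_t-\mathbb E[\bar V_t\mid\mathcal F_{t-1}]\|_F^2\le\frac{L^2d}{|J|},\qquad\mathbb E\|\bar V_t-\mathbb E[\bar V_t\mid\mathcal F_{t-1}]\|_F^2\le\frac{L^2d}n .$$
Put $\Delta_t=n^{-1/2}\sum_{i\notin J}\Delta_t^{(i)}$, and let $A_t$ be its covariance given $(\mathcal F_{t-1},J)$. Omitting $J$ changes this covariance by at most $(L+1)|J|/n$ in spectral norm. Since $B_t+N_{t-1}-N_t=V_{t-1}+I-V_t$, equation (8) yields
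$$\mathbb E\|A_t+N_t-(B_t+N_{t-1})\|_1\le CLd\,n^{-1/4}. \tag{9}$$

*Step 3: the gather.* Let $h_t^{(i)}=h(S_t^{(i)}\mid\mathcal F_{t-1})$, using one extra noise vector to define $h_{T+1}^{(i)}$.

The message of step $t$ lowers this entropy by at most $\mathbb E|U_t^{(i)}|\log2$. The hint lowers it by at most $\mathbb E\operatorname{tr}\operatorname{Cov}(S_t^{(i)}\mid\mathcal F_{t-1},U_t)/(2L)$. By conditional independence, the average of this last quantity over $i$ is at most $\mathbb E\|S_t-\hat S_t\|^2/(2L)$. Other workers' messages and hints do not change the entropy. In particular it stays finite, so $V_t^{(i)}\succ0$ almost surely.

By (F1), the next noise vector raises the entropy by at least $\frac12\mathbb E\log\det(I+(V_t^{(i)})^{-1})$. Also $h_{T+1}^{(i)}-h_1^{(i)}\le\frac d2\log(L+1)$. Sum over $t$, average over $i$, and use the convexity of $V\mapsto\log\det(I+V^{-1})$:
$$\frac1{Td}\sum_{t=1}^T\mathbb E\log\det(I+V_t^{-1})\le\rho_1+\frac1L+\frac{\log(L+1)}T. \tag{10}$$

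*Step 4: the error.* Define
$$Y_t=n^{-1/2}\sum_iY_t^{(i)},\qquad Z_t=Y_t+(N_t+\eta I)^{1/2}G,$$
$$\Sigma_t=\operatorname{Cov}(Z_t\mid\mathcal G_t)=\operatorname{Cov}(Y_t\mid\mathcal G_t)+N_t+\eta I .$$
The estimate $\hat S_t$ is measurable for both $\mathcal F_t$ and $\mathcal G_t$. Since $\mathbb EV_t=\mathbb E\bar V_t$,
$$\mathbb E\|S_t-\hat S_t\|^2=\mathbb E\operatorname{tr}\bar V_t+\mathbb E\|Y_t-\hat S_t\|^2\ge\mathbb E\operatorname{tr}(M_t+\Sigma_t)-\eta d .$$
As $\Sigma_0=\eta I$, we get $\mathbb E\operatorname{tr}\Sigma_T\le(T+1)d$ and
$$\frac1{Td}\sum_{t=0}^T\mathbb E\operatorname{tr}(M_t+\Sigma_t)\le D+2\eta. \tag{11}$$

*Step 5: the broadcast.* Given $\mathcal G_{t-1}$, the new messages and hints of the sampled workers are independent of $(Y_{t-1},\Delta_t)$. Once they are revealed, their contribution to $Z_t$ is a known shift. Hence
$$h(Z_t\mid\mathcal G_t^-)=h\big(Y_{t-1}+\Delta_t+(N_t+\eta I)^{1/2}G\ \big|\ \mathcal G_{t-1}\big).$$

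Condition on $(\mathcal F_{t-1},J)$. Apply Theorem 2 to the increments divided by $\sqrt{L+1}$, with zeros in place of the sampled workers. Together with (F4) and (9), it couples $\Delta_t+N_t^{1/2}G$ to a vector with conditional law $N(0,B_t+N_{t-1})$, at mean squared distance at most $CLd\,n^{-1/4}$.

This Gaussian has a $\mathcal G_{t-1}$-measurable covariance, so it is independent of $Y_{t-1}$ given $\mathcal G_{t-1}$. Note that $Ln^{-1/4}/\eta=n^{-1/8}$. Apply Lemma 3 conditionally on $\mathcal G_{t-1}$, average by Jensen's inequality, and then use (F1):
$$\begin{aligned}
h(Z_t\mid\mathcal G_t^-)&\ge h(Z_{t-1}+B_t^{1/2}G\mid\mathcal G_{t-1})-Cd\,n^{-1/16}\\
&\ge h(Z_{t-1}\mid\mathcal G_{t-1})+\tfrac12\mathbb E\log\det(I+\Sigma_{t-1}^{-1}B_t)-Cd\,n^{-1/16}.
\end{aligned}$$

Revealing $K_t$ lowers the entropy by at most $\mathbb E|K_t|\log2$. By Step 4, $h(Z_T\mid\mathcal G_T)-h(Z_0\mid\mathcal G_0)\le\frac d2\log((T+1)/\eta)$. Summing over $t$ gives
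$$\frac1{Td}\sum_{t=1}^T\mathbb E\log\det(I+\Sigma_{t-1}^{-1}B_t)\le\rho_2+Cn^{-1/16}+\frac{\log((T+1)L)}T. \tag{12}$$

*Step 6: conclusion.* Lemma 5 holds for almost every realization. Take expectations and insert (10), (11) and (12). Since $\alpha_k\le4/9$, all constants are absolute, and
$$D+\alpha_1\rho_1+\alpha_2\rho_2+\varepsilon_{n,T}\ge c_{\alpha_1}(1)+c_{\alpha_2}(1)=\chi_1+\chi_2+\alpha_1\rho_1+\alpha_2\rho_2 .$$
This is the claim. ∎

## D Proof to Corollary 1

Include the warm-up state in $\omega$. The iterates and momenta are then functions of $\omega$ and the broadcasts. Write $\bar g_s=\nabla_s+\frac\sigma n\sum_i\xi_s^{(i)}$, where the mean gradient $\nabla_s$ is a function of the current iterate. Summing (1) gives
$$\bar\delta_t=\frac{(1-\beta)\sigma}{\sqrt n}(S_t-\hat S_t),\qquad\hat S_t=\frac{\sqrt n}\sigma\sum_{s\le t}\Big(\frac{m_s-\beta m_{s-1}}{1-\beta}-\nabla_s\Big).$$
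This is a protocol obeying Assumption 1, so Theorem 1(i) applies. ∎

## E Proof to Corollary 2

By scaling, take $\sigma=1$, and write $\zeta_t^{(i)}=\theta+\xi_t^{(i)}$. The posterior mean given all samples is
$$x_t^*=\frac{t\theta+S_t/\sqrt n}{t+1},$$
and its risk is $d/(n(t+1))$. By orthogonality,
$$D_t=\frac{n(t+1)^2}d\,\mathbb E\|x_t-x_t^*\|^2=\frac1d\,\mathbb E\big\|S_t-\sqrt n\,((t+1)x_t-t\theta)\big\|^2 .$$
Including $\theta$ in $\omega$ turns the algorithm into a protocol obeying Assumption 1. The lower bound follows from Theorem 1(i).

For Algorithm 1, all variables are again centered and jointly Gaussian with i.i.d. coordinates, so the compressors are well defined. Equation (2) and induction give $x_t-x_t^*=\bar\delta_t/(t+1)$. In the notation of Section A, $D_t=w_t+2\kappa_t+s_t$.

The inputs are now $g_t^{(i)}=-\xi_t^{(i)}+\mu_t/\sqrt n$, where $\mu_t=\sqrt n(x_{t-1}-\theta)$. Write $|X|=(\mathbb E\|X\|^2/d)^{1/2}$. The triangle inequality gives
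$$\begin{aligned}
|\delta_t^{(i)}|&\le\sqrt{q_1}\,(|\delta_{t-1}^{(i)}|+1+|\mu_t|),\\
|p_t|&\le q_1(|p_{t-1}|+1+|\mu_t|)+|\delta_t^{(i)}|,\\
|r_t|&\le\sqrt{q_2}\,(|r_{t-1}|+|p_{t-1}|+|p_t|+1+|\mu_t|).
\end{aligned}$$
All three are therefore at most $C'(1+\max_{s\le t}|\mu_s|)$, where $C'$ depends only on $q_1,q_2$. In the other direction,
$$|\mu_{t+1}|\le\frac1{\sqrt{t+1}}+\frac{|p_t|+|r_t|}{t+1}.$$
So all these quantities are bounded, and $|\mu_t|\to0$.

The recursions (3) thus hold up to additive $o(1)$ terms. They form a triangular affine system with diagonal coefficients $q_1,q_1^2,q_1q_2,q_2<1$. Hence $(v_t,w_t,\kappa_t,s_t)\to(\chi_1,\chi_1,0,\chi_2)$, and $D_t\to\chi_1+\chi_2$. ∎
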